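\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{Replica symmetry breaking at arbitrarily weak disorder\\ in the XY gauge glass on a random regular graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much frustration is needed to make a ferromagnet glassy? Numerical solutions of the cavity equations by Lupo and Ricci-Tersenghi suggest that, for XY spins on a random regular graph at zero temperature, any amount is enough. We prove a positive-temperature form of this prediction for their gauge glass, in which a fraction $\Delta$ of the edges carries a uniformly random phase shift. For every degree $d\ge3$, every sufficiently small $\Delta>0$, and every positive temperature below a threshold depending on $d$ and $\Delta$, the system is in a mixed phase. Its magnetization is $1-O(\Delta)$, while the modulus of the overlap keeps fluctuating in the thermodynamic limit and there are infinitely many pure states modulo rotations.

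The proof first shows that a Gibbs measure with finitely many states yields a cavity fixed point with bounded spin glass susceptibility at each distance. It then shows that, in this regime, spin waves couple rare two-level defects strongly enough to violate the bound for every magnetized fixed point. Bimodal couplings are not covered.
\end{abstract}

\maketitle

\section{Introduction}

A ferromagnet with discrete spins is expected to tolerate a small density of frustrated bonds. Each of them disturbs a bounded region, and a glassy phase appears only when these regions begin to touch. For Ising spins on a Bethe lattice, the cavity method~\cite{MP} accordingly places the mixed phase, which has both a magnetization and replica symmetry breaking (RSB), at a finite amount of disorder~\cite{CKR}.

Continuous spins seem to behave differently. Lupo and Ricci-Tersenghi~\cite{LR} solved numerically the replica symmetric (RS) cavity equations of the $q$-state clock model on random cubic graphs. They saw the zero-temperature instability move towards zero disorder as $q$ grows, and concluded that the XY model should break replica symmetry at infinitesimal disorder. They found this both for bimodal couplings and for the gauge glass. Related numerical evidence exists in a random field~\cite{LPR}.

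On the rigorous side, an instability of the RS solution is known to imply RSB in the Sherrington--Kirkpatrick model~\cite{Ton}, and the effect of a ferromagnetic interaction on that model was studied in Ref.~\cite{Chen}. On sparse graphs, the Kesten--Stigum bound is known to be necessary for replica symmetry in models whose RS solution is uniform~\cite{CEJKK}. It is also necessary for a homogeneous tree-indexed Markov chain to be realized on a random regular graph~\cite{Shriver}. Coja-Oghlan and Perkins~\cite{CP} decomposed Gibbs measures with finitely many spin values into Bethe states, and recalled the conjecture that the number of states is unbounded in the low-temperature spin glass. The M\'ezard--Parisi formula has recently been obtained for a class of diluted Ising models~\cite{OAI}. None of these results decides the question of Ref.~\cite{LR}. There the RS solution is an unknown law on a space of functions, possibly not unique, and the predicted instability lies arbitrarily close to a pure ferromagnet.

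In this work we prove the prediction for the gauge glass at small positive disorder and low positive temperature, for all degrees. We know of no earlier proof of a mixed phase in this model.

The mechanism is the following. Let $K=d-1$. A spin wave transmits a perturbation over a distance $r$ with amplitude about $K^{-r}$, and there are about $K^r$ sites at that distance. Rotation invariance prevents disorder from making the total response decay, to first order in the disorder. Some frustrated clusters have two competing ground states, and flipping one cluster flips another with probability proportional to the amplitude between them. Summed over $r$, the number of induced flips is large, and at low temperature a chain reaction follows.

Canted two-level defects coupled by spin waves go back to Villain~\cite{Villain}; see also Ref.~\cite{Scar}. The counting of induced flips is in the spirit of Efros and Shklovskii~\cite{ES}, and it resembles resonant delocalization on trees~\cite{AW}. We also borrow the description of limiting Gibbs measures by exchangeable sampling~\cite{Pan,Kal}, the entropy inequality of Refs.~\cite{Bowen,BS}, and the linear estimators of tree reconstruction~\cite{EKPS}.

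The paper is organized as follows. Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:cavity} derives a necessary condition for the validity of the RS cavity method. Section~\ref{sec:weak} analyzes the RS solution at zero temperature and weak disorder. Section~\ref{sec:inst} shows that the condition fails and completes the proof. The Appendix proves the susceptibility bound.

\section{The model}
\label{sec:model}

\subsection{XY gauge glass}

Let $G$ be a uniformly random simple $d$-regular graph on $N$ vertices, with $dN$ even, and let $K=d-1\ge2$. Each edge is independently a \emph{defect} with probability $\Delta$. Its phase $\omega_{uv}=-\omega_{vu}$ is uniform on the circle if it is a defect, and zero otherwise. The Gibbs measure is
\begin{equation}
\mu(d\theta)\propto\exp\Big(\beta\sum_{\langle uv\rangle}\cos(\theta_u-\theta_v-\omega_{uv})\Big)\prod_v d\theta_v .
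\end{equation}
The magnetization, and the overlap of two independent replicas, are
\begin{equation}
M=\frac1N\sum_v e^{i\theta_v},\qquad Q=\frac1N\sum_v e^{i(\theta^1_v-\theta^2_v)} .
\end{equation}
Global rotations randomize the phase of $Q$, so replica symmetry is the statement that $|Q|$ concentrates under $\mu\otimes\mu$.

Angles are taken in $(-\pi,\pi]$. The argument of the cosine on an edge is its \emph{twist}. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, which may change from line to line.

\subsection{Pure states}

Rotate each sample from $\mu$ so that $M$ is real and nonnegative. Order the edges at each vertex at random and pick independent uniform vertices $o_1,o_2,\dots$. Unfold $G$ around $o_j$ into a copy $T_j$ of the rooted $d$-regular tree. This gives phases on the trees, and a random probability measure on sequences $(X_1,X_2,\dots)$, where $X_j$ is a spin configuration on $T_j$. By compactness, this pair converges in law along subsequences. We call any such limit $(\omega,\nu)$ a \emph{thermodynamic limit}.

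Let $\mT$ be the tail $\sigma$-field of $(X_j)$. We show below that the $X_j$ are independent under $\nu(\,\cdot\,|\,\mT)$. These conditional measures are the \emph{pure states}, with the global rotation already removed. There are finitely many of them if $\mT$ is generated by a finite partition up to $\nu$-null sets, and infinitely many otherwise.

\subsection{Main result}

\begin{theorem}
\label{thm:main}
For every $d\ge3$ there are $C$ and $\Delta_0>0$ with the following property. For each $\Delta\in(0,\Delta_0)$ there is $\beta_0=\beta_0(d,\Delta)$ such that, for every finite $\beta\ge\beta_0$:
\begin{enumerate}
\item[(a)] $\E\,\mu(|M|^2<1-C\Delta)\to0$ as $N\to\infty$.
\item[(b)] For every $p>0$ there is $v>0$ such that $\Prob(\Var_{\mu\otimes\mu}|Q|\ge v)\ge1-p$ for all large $N$.
\item[(c)] In every thermodynamic limit, $\nu$ almost surely has infinitely many pure states.
\end{enumerate}
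\end{theorem}

Part (a) is elementary. Let $\mathcal H$ be the sum over the edges of $1-\cos(\text{twist})$. With high probability there are at most $d\Delta N$ defects. Then $\mathcal H\le3d\Delta N$ whenever all $|\theta_v|\le\sqrt\Delta$, so
\[
\mu(\mathcal H>4d\Delta N)\le(\pi/\sqrt\Delta)^Ne^{-\beta d\Delta N}.
\]
This tends to zero for $\beta\ge\beta_1(\Delta)$. If $\mathcal H\le4d\Delta N$, then $\sum_{\langle uv\rangle}|e^{i\theta_u}-e^{i\theta_v}|^2\le C\Delta N$. The spectral gap of $G$ is bounded below with high probability~\cite{Friedman}, which gives $1-|M|^2\le C\Delta$.

After the rotation, it follows that with high probability
\begin{equation}
\frac1N\sum_v\theta_v^2\le C_0\Delta,\qquad M\ge\tfrac12 ,
\label{eq:ferro}
\end{equation}
where $C_0$ depends only on $d$. From now on $\Delta$ is small enough, and $\beta\ge\max(1,\beta_1)$, so that (\ref{eq:ferro}) holds.

\section{Replica symmetric cavity method}
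\label{sec:cavity}

\subsection{Cavity equations at finite and zero temperature}

A \emph{message}, or cavity field, is a 1-Lipschitz function on the circle modulo constants. Messages form a compact space for $\|h\|=\max h-\min h$. Write $h^\omega(\theta)=h(\theta-\omega)$ and
\[
\mE_\beta F(\theta)=\frac1\beta\log\int e^{\beta[F(\theta')+\cos(\theta-\theta')]}d\theta',\qquad
\mE_\infty F(\theta)=\max_{\theta'}\,[F(\theta')+\cos(\theta-\theta')].
\]
The cavity equation along an edge of phase $\omega$ is
\begin{equation}
h=\big(\mE_\beta(h_1+\dots+h_K)\big)^\omega .
\label{eq:BP}
\end{equation}
It is 1-Lipschitz in each input, and it converges uniformly as $\beta\to\infty$.

A law $P$ on messages is a \emph{fixed point} if $h\sim P$ when $h_1,\dots,h_K\sim P$ and $\omega$ are independent. A fixed point defines an automorphism-invariant \emph{environment} of phases and messages on the $d$-regular tree. The messages entering any finite subtree are i.i.d.\ with law $P$, and independent of the phases inside it. For finite $\beta$, the spins in that subtree are given the Gibbs law with the entering messages as external fields. These laws are consistent by (\ref{eq:BP}).

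A \emph{branch} is an edge, with its phase, together with everything beyond it. Along a path $v_0,\dots,v_r$, each interior vertex feels a \emph{side field} $H_i$, the sum of the messages from its $K-1$ side branches. Side fields and path phases are all independent.

Let $W_\beta(a,b)$ be $\beta^{-1}$ times the logarithm of the partition function of the path with $\theta_0=a$ and $\theta_r=b$. Let $W_\infty$ be the corresponding maximum. Put
\begin{gather}
\square W(a,a';b,b')=W(a,b)-W(a',b)-W(a,b')+W(a',b'),\nonumber\\
\tau_r=\tanh\Big(\frac\beta4\max\square W_\beta\Big),\qquad \chi_r=K^r\,\E\,\tau_r^2 .
\label{eq:chi}
\end{gather}
The number $\tau_r$ is Birkhoff's contraction coefficient of the kernel $e^{\beta W_\beta}$~\cite{Birkhoff}. We use two of its standard properties. It is submultiplicative when paths are concatenated. Also, whatever fields act at the ends, two values of one end spin give conditional laws of the other within total variation distance $\tau_r$. Thus $\chi_r$ is a version of the spin glass susceptibility at distance $r$.

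\subsection{From finitely many states to a fixed point}

Divide the circle into $n$ equal arcs, and mark each vertex of the tree independently with probability $p$. Let $Y_v$ be the arc containing $\theta_v$ if $v$ is marked, and a blank otherwise. For a finite vertex set $A$, let $\mathsf h(A)$ be the Shannon entropy of $(Y_v)_{v\in A}$ conditional on the environment and the marks. Write $B_s(v)$ for the ball of radius $s$.

\begin{proposition}
\label{prop:states}
If part (b) or (c) of Theorem~\ref{thm:main} fails at $\beta$, there is a fixed point at $\beta$ such that $\E\,\theta_v^2\le C_0\Delta$ and, for all $n,p,s$ and adjacent $u,v$,
\begin{equation}
\mathsf h(B_{s+1}(v))\ \ge\ \frac d2\,\mathsf h(B_s(u)\cup B_s(v)).
\label{eq:entropy}
\end{equation}
\end{proposition}

\begin{proof}
Write $\langle\cdot\rangle$ for averages under $\nu$ and its powers. Write $\Av$ for the limiting average over the tree index $j$. It exists by exchangeability.

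\emph{Step 1: invariances.} The law of $(\omega,\nu)$ is unchanged if we permute the trees or delete finitely many of them. It is also unchanged by two \emph{moves}, provided that $\nu$ is reweighted by the ratio of new to old Boltzmann factors:
\begin{itemize}
\item resampling the phase of an edge;
\item exchanging two branches that point away from the roots of different trees.
\end{itemize}
In $G$, the second move is the switching $xz,x'z'\to xz',x'z$, which is a bijection outside an event of vanishing probability. The reweighting is continuous, positive and rotation invariant, so both invariances pass to the limit. Moves preserve null sets, the $\sigma$-field $\mT$, and all averages $\Av$.

For bounded $f$, deleting trees shows that $\E\big\langle\langle f(X_1)\,|\,X_m,X_{m+1},\dots\rangle^2\big\rangle$ does not depend on $m\ge2$. Nested projections of equal norm coincide. Hence $\langle f(X_1)\,|\,X_2,X_3,\dots\rangle=\langle f(X_1)\,|\,\mT\rangle$, and similarly for every $j$. So the $X_j$ are independent given $\mT$. Call their conditional laws $\rho_j$.

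\emph{Step 2: each state solves the cavity equations.} Exchange the branch starting with an edge $e$ of $T_1$ and a branch of $T_2$. The two new trees are again independent given $\mT$. Divide out the Boltzmann factors of the two edges involved. Then the inner part of $T_1$ together with the branch from $T_2$ is independent of the inner part of $T_2$ together with the branch from $T_1$. In particular, the two sides of $e$ are independent under $\rho_1$ with the factor of $e$ removed.

The law of the outer endpoint of $e$, convolved with that factor, defines a density proportional to $e^{\beta h}$ and hence a message $h$. If the $d$ factors at a vertex are divided out, its spin is uniform and independent of the rest, because one spin changes $\arg M$ by $O(1/N)$. Therefore the messages satisfy (\ref{eq:BP}), and on each ball $\rho_j$ is the Gibbs law with the entering messages as fields. Under a move, an unaltered branch keeps its message.

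\emph{Step 3: a concentrated overlap forces a single state.} If (b) fails, then in some limit $|Q|$ equals a constant $q$ almost surely under $\nu\otimes\nu$, on an event of positive probability. That event is invariant under permutations and moves, and we condition on it.

Put $m_j=\rho_j(e^{i\theta_{o_j}})$, so that $Q=\Av m^1_j\overline{m^2_j}$. Take finite $\sigma$-fields $\mathcal F_n\subset\sigma(X_2,\dots,X_n)$ increasing to $\sigma(X_2,X_3,\dots)$. Two replicas drawn independently within the same atom of $\mathcal F_n$ have a joint law absolutely continuous with respect to $\nu\otimes\nu$. Their overlap therefore has modulus $q$, and exchangeability gives
\[
\E\big\langle|\langle e^{i\theta_{o_1}}|\mathcal F_n\rangle|^2\big\rangle\le\E q .
\]
Letting $n\to\infty$, we get $\E\langle\Av|m_j|^2\rangle\le\E q$. The Cauchy--Schwarz inequality gives $q\le\langle\Av|m_j|^2\rangle$, so it is an equality. Hence $m^1$ and $m^2$ differ by a unimodular constant. Both have average $M\ge1/2$, so $m^1_j=m^2_j$ almost surely.

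We now deduce that the messages coincide. Represent messages by normalized densities $f\propto e^{\beta h}$, and put $\hat f(k)=\int e^{ik\theta}f$. Let $\mS$ be the support of the empirical law of the pair $(f^1,f^2)$ on the first edge of $T_j$. Using moves, we can bring the first branches of other trees to any vertex of $T_1$ and resample phases. By continuity, this shows:
\begin{itemize}
\item $\mS$ contains the pair carried by every edge, and is closed under rotations and under (\ref{eq:BP});
\item for any $d$ pairs in $\mS$, the two normalized products have the same first harmonic.
\end{itemize}

Combining $K$ rotated copies of a $2\pi/n$-periodic pair gives a $2\pi/(nK)$-periodic pair. Iterating, $\mS$ contains the pair of uniform densities. It follows that $\hat f^1(1)=\hat f^2(1)$ on $\mS$.

The operator $\mE_\beta$ multiplies the $k$-th harmonic of a normalized density by $I_k(\beta)/I_0(\beta)>0$, where $I_k$ is the modified Bessel function. So the set of $k$ with $\hat f^1(k)\ne0$ somewhere on $\mS$ is a subgroup of $\mathbb Z$: to add two elements, multiply the two densities with a generic relative rotation. This subgroup contains $1$, since otherwise $M=0$.

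Take a pair with nonzero first harmonic, and apply (\ref{eq:BP}) $n$ times with uniform side inputs. Since $I_k<I_1$ for $k\ge2$, both resulting densities are proportional to
\[
1+2t_n\,\mathrm{Re}(ae^{i\theta})+o(t_n),\qquad t_n=(I_1/I_0)^n,
\]
with the same $a\ne0$. Suppose that harmonics up to order $k$ agree on $\mS$. Multiply any pair in $\mS$ by this weak pair and normalize. The $k$-th harmonics of the two products agree, and they equal
\[
\hat f(k)+t_n\big[a\hat f(k+1)+\bar a\hat f(k-1)-2\hat f(k)\,\mathrm{Re}(a\hat f(1))\big]+o(t_n)
\]
for $f=f^1$ and $f=f^2$ respectively. So harmonics of order $k+1$ agree as well. By induction $f^1=f^2$ on $\mS$, and there is only one state.

\emph{Step 4: finitely many states have i.i.d.\ messages.} We may now condition on the event, of positive probability, that there are finitely many states. In a state $\alpha$, let $P^\alpha$ be the empirical law of the message on the first edge.

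Fix $r$. In each of the first $n$ trees, resample the phases in the ball of radius $r$, and exchange the branches entering it with the first branches of distinct further trees. Consider the empirical law of these $n$ balls with their entering messages. Each of the finitely many states has positive weight, so the following two limits hold in probability in all states at once.
\begin{itemize}
\item By invariance under moves, the empirical law tends to the empirical law of balls in the state $\alpha$.
\item By construction and the law of large numbers, it tends to the law with fresh phases and i.i.d.\ messages from $P^\alpha$.
\end{itemize}
The two laws are therefore equal. So $P^\alpha$ is a fixed point, and the local statistics of $\alpha$ are those of its tree process. The bound on $\E\theta_v^2$ follows from (\ref{eq:ferro}).

\emph{Step 5: entropy.} We use the star--edge inequality~\cite{Bowen,BS}. For a fixed finite alphabet, with high probability every labeling of $G$ satisfies
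\[
H(\text{star})\ge\frac d2H(\text{edge})-o(1).
\]
Here the entropies are those of the labels on a uniform vertex with its randomly ordered neighbors, and on a uniform directed edge.

Take $k$ replicas with the same marks. Label each vertex by the variables $Y^1,\dots,Y^k$ on its ordered ball of radius $s$. With positive probability all $k$ replicas lie in the state $\alpha$. In the tree process of $P^\alpha$, with $k$ conditionally independent replicas, we conclude that
\[
H\big(Y^{1},\dots,Y^k\text{ on }B_{s+1}(v)\big)\ge\frac d2H\big(Y^{1},\dots,Y^k\text{ on }B_s(u)\cup B_s(v)\big)-C_s .
\]
The constant $C_s$ accounts for the orderings and does not depend on $k$. For a conditionally i.i.d.\ sequence, entropy per term converges to the conditional entropy. Dividing by $k$ gives (\ref{eq:entropy}). It is enough to treat rational $p$, by continuity.
\end{proof}

\subsection{Validity of the RS cavity method}

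The entropy inequality forces the fixed point to pass a stability test of the kind run numerically in Ref.~\cite{LR}.

\begin{theorem}
\label{thm:chi}
Let $\beta\ge1$ and $\Delta\le1/2$. Every fixed point satisfying (\ref{eq:entropy}) has $\chi_r\le e^{C\beta}$ for all $r$, with $C$ depending only on $d$.
\end{theorem}

The proof is in the Appendix. The bound is uniform in $r$, so it can be contradicted on a single long path.

\section{RS solution at weak disorder}
\label{sec:weak}

In this section $\beta=\infty$, and we write $\mE$ and $W$ without subscripts. Call a fixed point \emph{magnetized} if its environment can be coupled, invariantly, with spins that form a ground state in every finite subtree and satisfy $\E\theta_v^2\le C_0\Delta$. Statements about small $\Delta$ are uniform over magnetized fixed points.

We write $F''\ge-s$ if $F(\theta)+s\theta^2/2$ is locally convex. If a sum of such functions has a maximum at a point, each of them is differentiable there. Moving $\theta'$ by the fraction $1/(1+s)$ of the displacement of $\theta$ shows that
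\begin{equation}
F''\ge-s\quad\Longrightarrow\quad(\mE F)''\ge-\frac s{1+s}.
\label{eq:semi}
\end{equation}
Every output of $\mE$ has $h''\ge-1$. Iterating (\ref{eq:semi}), the messages of any fixed point satisfy $h''\ge-(K-1)/K$, whatever the disorder.

\subsection{The pure ferromagnet}

Define
\begin{equation}
g(\theta)=\sup\Big\{-\sum_{j\ge0}K^j(1-\cos\psi_j):\ \sum_j\psi_j=\theta \bmod 2\pi\Big\},\qquad
\varphi(t)=\sum_{j\ge1}\arcsin\frac t{K^j}.
\end{equation}
An optimal sequence satisfies $K^j\sin\psi_j=\sin\psi_0$. Its cost is at most $2$, so $|\psi_j|<\pi/2$ for $j\ge1$. Hence $\theta=\psi+\varphi(\sin\psi)$, where $\psi=\psi_0$.

We have $|\cos\psi|\,\varphi'(\sin\psi)\le1/(K-1)$, strictly unless $\sin\psi=0$. So $\psi$ is a continuous increasing function of $\theta$, and $g'=-\sin\psi$. The function $g$ is even, strictly decreasing on $[0,\pi]$, and smooth near $0$. Moreover,
\begin{equation}
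\mE(Kg)=g,\qquad g''(0)=-\frac{K-1}K,\qquad g''(\pi)=\frac{K-1}{K-2},
\label{eq:g}
\end{equation}
where the last value is $+\infty$ for $K=2$. The maximizer in $\mE(Kg)$ is unique and equals $\varphi(\sin\psi)$.

In a branch, the edges of generation $j$ end at the vertices of level $j$, the top edge being generation $1$. Truncated at depth $n$, the branch has $K^n$ input messages $h_y$. We write $\theta_y$ for the spin that receives $h_y$. If there are no defects and the parent spin is $a$, the cost of any configuration satisfies
\begin{equation}
\sum_e\big(1-\cos(\text{twist})\big)\ \ge\ -g(a)-K^{-n}\sum_y|\theta_y| .
\label{eq:star}
\end{equation}
Indeed, siblings pose identical optimization problems, so the cost plus $K^{-n}\sum_y|\theta_y|$ is minimized by a configuration that is constant on levels. If its last value is $\theta$, its cost is at least $-g(a-\theta)\ge-g(a)-|\theta|$.

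Put $\df h=\max h-h(0)$.

\begin{lemma}
\label{lem:forget}
Given $B,\eps>0$, there are $\kappa>0$ and $n_0$ with the following property. Consider a defect-free branch of depth $n\ge n_0$ with $\sum_y\df h_y\le B$. Suppose that every configuration with $\sum_y(\max h_y-h_y(\theta_y))\le B+2$ has $K^{-n}\sum_y|\theta_y|\le\kappa$. Then the output satisfies $\|h-g\|\le\eps$.

In particular, if all but $m$ inputs equal $g$, then $\|h-g\|\le\eps$ once $n\ge n_0(m,\eps)$.
\end{lemma}

\begin{proof}
Let $\theta$ be optimal for the parent spin $a$. Comparison with the zero configuration shows that its cost plus $\sum_y(\max h_y-h_y(\theta_y))$ is at most $B+2$.

Let $\sigma_j$ be the $\ell^2$ norm of the spins on level $j$, and $t_k$ that of the twists in generation $k$. Then $\sum t_k^2\le C(B+2)$. Averaging the triangle inequality over descendants gives
\[
\sigma_j\le K^j\kappa+\sum_{k>j}K^{-(k-j)/2}t_k .
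\]
By Young's inequality, for any $j_0\le n/2$ some $j\in[j_0,2j_0]$ has $\sigma_j^2\le C(B+2)/j_0+2K^{4j_0}\kappa^2$.

Given another parent spin $a'$, replace the levels above $j$ by a configuration that is nearly optimal for $g(a')$ and vanishes on level $j-1$. The first $j$ generations then cost at most $-g(a')+\sigma_j^2/2+o_{j_0}(1)$. By (\ref{eq:star}), they previously cost at least $-g(a)-\sigma_j$. Thus
\[
(h-g)(a')\ge(h-g)(a)-\sigma_j-\sigma_j^2/2-o_{j_0}(1).
\]
Choose $j_0$ large and then $\kappa$ small. For the last assertion, take $B=\pi m$ and use $g(\theta)\le-c\theta^2$.
\end{proof}

\subsection{A single defect}

Put one defect, of phase $\omega\in[0,\pi)$, in the pure tree with messages $g$ far away. Negative phases are symmetric. One endpoint maximizes $Kg+g^\omega$, so it lies in $[0,\omega]$. As above, the twists away from the defect are acute, and the twist $\psi\in[0,\pi]$ on the defect solves
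\[
\psi+2\varphi(\sin\psi)=\omega .
\]
The left side is concave on $[0,\pi]$, with end values $0$ and $\pi$. So the solution is unique, and the derivative there is positive. The ground state is therefore unique and continuous in $\omega$.

Its Hessian is the form $\sum_ec_e(\nabla_ef)^2$. The conductance is $c_0=\cos\psi$ on the defect and $c_k=(1-K^{-2k}\sin^2\psi)^{1/2}$ in the $k$-th generation away from it. At distance $i\ge0$ from the defect, the $K$ outward branches have total stiffness $A_i$, where
\[
A_i^{-1}=\sum_{k\ge1}K^{-k}/c_{i+k},\qquad 0\le K-1-A_i\le CK^{-2i}.
\]
The positive derivative just found is $1+2c_0/A_0$. Hence the Hessian is coercive on $\ell^2$.

Let $\mG$ be its inverse. Let $\mG_i$ be the diagonal entry at distance $i$, and put $D_i=A_i-A_i^2\mG_i$. Eliminating outward branches gives
\[
\mG_{i+1}=\frac1{c_{i+1}+A_{i+1}}+\Big(\frac{c_{i+1}}{c_{i+1}+A_{i+1}}\Big)^2\mG_i,\qquad
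\frac{c_{i+1}}{c_{i+1}+A_{i+1}}=\frac{A_i}{KA_{i+1}} .
\]
It follows that
\begin{equation}
D_0=\frac{c_0A_0}{A_0+2c_0},\qquad D_{i+1}=\frac{D_i+(K-1)A_i}{K^2},\qquad D_i\to D_*=\frac{K-1}{K+1}.
\label{eq:D}
\end{equation}
The entry of $\mG$ across the defect is $D_0/A_0^2$.

Now take a two-sided infinite path $(v_i)$, and let $\bar c_i$ be the conductance of $v_iv_{i+1}$. Let $\bar s_i$ be the stiffness of the half-tree behind $v_i$, that is, the infimum of its Hessian form over finitely supported $f$ with $f(v_i)=1$. The transmission along the path, relative to the pure tree, is
\begin{equation}
\Theta=\prod_i\frac{K|\bar c_i|}{\bar c_i+\bar s_i}=\lim_{k\to\infty}K^{2k}\,\frac{|\mG(v_{-k},v_k)|}{\mG(v_k,v_k)} .
\label{eq:Theta}
\end{equation}
The outward ratios $A_i/(KA_{i+1})$ telescope, so
\[
\Theta_0=\frac{|D_0|}{D_*},\qquad \Theta_j=\frac{A_{j-1}-D_{j-1}}{KD_*}\quad(j\ge1).
\]
Here $j=0$ means that the defect lies on the path, and $j\ge1$ that it lies in generation $j$ of a side branch. Per step of the path there are $n_0=1$ and $n_j=(K-1)K^{j-1}$ such positions, and $\sum_{j=0}^Rn_j=K^R$.

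We use bounded minorants of these numbers. Put $\tilde\Theta_0=\min(\Theta_0,1)$. For $j\ge1$, define $\tilde\Theta_j$ like $\Theta_j$, but start the recursion (\ref{eq:D}) from $\tilde D_0=\max(D_0,0)$. Then $0\le\tilde D_i\le D_*$ and $0\le\tilde\Theta_j\le\min(\Theta_j,3/2)$.

The recursion gives the identity $n_j\tilde\Theta_j=(K^j\tilde D_j-K^{j-1}\tilde D_{j-1})/D_*$, and the estimate $\tilde D_R\ge D_*-CRK^{-2R}$. Summing, we obtain the sum rule
\begin{equation}
\sum_{j=0}^Rn_j\tilde\Theta_j\ \ge\ K^R-CRK^{-R}+\tilde\Theta_0\,\mathbf 1\{c_0<0\}.
\label{eq:sumrule}
\end{equation}
Let $\gamma\ge0$ be the average of the last term over a uniform phase. If $d\ge4$, then $\varphi(1)<\pi/4$. Obtuse twists $\psi$ then occur for an interval of phases, so $\gamma>0$.

\subsection{Typical cavity fields}

\begin{lemma}
\label{lem:typ}
For every $\eps>0$ and all small $\Delta$, we have $P(\|h-g\|\ge\eps)\le\Delta^{1/(7d)}$.
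\end{lemma}

\begin{proof}
It suffices to consider a sequence $\Delta\to0$ along which $P$ converges to some $P_0$.

The spin $\theta_v$ maximizes $h_1+\dots+h_d$. Semiconvexity gives $\E\df(h_1+\dots+h_d)\le C\Delta$. Let $t\le1$ and $p_t=P(\df h>t)$. Using a grid of mesh $t/2$, we find a fixed $\theta$ with $P(h(\theta)-h(0)>t/2)\ge ctp_t$. Hence $(ctp_t)^d\le C\Delta/t$. Taking $t=\Delta^{1/(3d)}$ gives
\begin{equation}
\E\df h\le C\Delta^{1/(3d)} .
\label{eq:def}
\end{equation}

Under $P_0$, therefore, $0$ is almost surely a maximizer of $h$. The set $Z$ of maximizers of an output of (\ref{eq:BP}) is then the intersection of those of its inputs. It has the same law as each of them, so $Z$ is deterministic. We claim that $Z=\{0\}$.

Let $\mathcal D_e$ be the event that $e$ is the only defect within distance $3n$ of $e$. For the edges within distance $n$ of a fixed vertex, these events are disjoint. By invariance and $\E\theta_v^2\le C_0\Delta$, for small $\Delta$,
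\[
\E\Big[\sum_{v:\,\mathrm{dist}(v,e)\le n}\theta_v^2\ \Big|\ \mathcal D_e\Big]\le C .
\]
Let $\Delta\to0$. The bound then holds for ground states of the ball with inputs from $P_0$ and a single uniform phase $\omega$ on $e$.

Suppose that $0\ne\alpha\in Z$, and let $|\omega-\alpha|\le c|\alpha|$. The configuration equal to $\alpha$ on one side of $e$ and $0$ on the other maximizes all inputs and costs at most $(\omega-\alpha)^2/2$. So the twists of a ground state have $\ell^2$ norm at most $C|\omega-\alpha|$. For $c$ small, the endpoints of $e$ then differ by at least $3|\alpha|/4$. On each side, the spins at distance $n$ differ from the endpoint by at most $|\alpha|/8$ on average. The sum above is thus at least $cK^n\alpha^2$ on a fixed interval of phases. This is a contradiction for large $n$, and the claim follows.

Consequently, for every $\kappa>0$ there is $b>0$ such that, for small $\Delta$, with probability at least $1-\kappa$ a message satisfies $h<\max h-b$ outside $(-\kappa,\kappa)$. Call such a message confining. Take a branch of depth $n$ with $K^n$ of order $\Delta^{-1/(6d)}$. By (\ref{eq:def}) and a Chernoff bound, the following hold outside an event of probability $O(\Delta^{1/(6d)})$:
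\begin{itemize}
\item the branch has no defect;
\item $\sum_y\df h_y\le1$;
\item all but a fraction $2\kappa$ of the inputs are confining.
\end{itemize}
A configuration with $\sum_y(\max h_y-h_y(\theta_y))\le3$ then has $K^{-n}\sum_y|\theta_y|\le\kappa+\pi(2\kappa+3/(bK^n))$. Lemma~\ref{lem:forget} applies if $\kappa$ is small.
\end{proof}

Fix a small $\delta_1>0$ depending only on $d$, and put $\mI=[-\delta_1,\delta_1]$. By continuity there is $\eps_1>0$ such that:
\begin{itemize}
\item[(T1)] if $\|F-Kg\|\le K\eps_1$ and $b\in\mI$, every maximizer of $F(\theta)+\cos(\theta-b)$ lies in $\mI$;
\item[(T2)] if $\|F-dg\|\le d\eps_1$, every maximizer of $F$ lies in $\mI$.
\end{itemize}

Given $R$ and $\eps'$, call a message \emph{quiet} if the first $R$ generations of its branch have no defect, and fewer than $8d$ of the $K^R$ inputs have $\|h_y-g\|\ge\eps'$. By Lemma~\ref{lem:typ}, the second requirement fails with probability $o(\Delta)$. From now on put
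\[
\kappa=K^{-0.9R}.
\]

\begin{lemma}
\label{lem:quiet}
Let $R$ be large and $\eps'=\eps'(R)$ small. A quiet message has $\|h-g\|=o_R(1)$. At every $\theta\in\mI$, its one-sided derivatives and the optimal positions of the sending spin are within $\kappa$ of their values in the pure ferromagnet.
\end{lemma}

\begin{proof}
The first statement follows from Lemma~\ref{lem:forget}. That lemma also shows that the messages of generations up to $R-n'$ are within $\eps_1$ of $g$, for some $n'$ depending only on $d$.

Put $e(h)=\sup_\mI|h'-g'|$. Consider one step of (\ref{eq:BP}) with inputs within $\eps_1$ of $g$, and $\theta\in\mI$. By (T1), a maximizer $\theta^*$ lies in $\mI$. It satisfies $\sum_kh_k'(\theta^*)=\sin(\theta^*-\theta)$, and the one-sided derivatives of the output have the form $\sin(\theta^*-\theta)$.

Subtract the same equation for the pure ferromagnet. Since $1-Kg''(0)=K$ and $\delta_1$ is small, both the displacement of $\theta^*$ and $e(h)$ are at most $(1.01/K)\sum_ke(h_k)$.

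In generation $R-n'$, all but $8d$ messages have $e\to0$ as $\eps'\to0$. This is because uniform convergence of semiconvex functions to a $C^1$ function implies uniform convergence of derivatives. The remaining messages have $e\le2$. The final error is at most $C(1.01/K)^R\le\kappa$.
\end{proof}

\subsection{Response along a long path}

Let $\delta\in(0,\delta_1/4)$ be a constant depending only on $d$, to be fixed in Sec.~\ref{sec:inst}. Put $\mI_\pm=\pm[\delta,\delta_1]$. The \emph{coupling} of a path is
\begin{equation}
J=\Big(\max_{\sigma=\pm1}\ \min_{a_\pm,b_\pm\in\mI_\pm}\sigma\,\square W(a_+,a_-;b_+,b_-)\Big)_+ .
\end{equation}
Given $\eps_0,\eps>0$, call a path a \emph{link} if none of its phases is within $\eps_0$ of $\pi$, and
\[
\|W(a,\cdot)-g\|<\eps,\qquad\|W(\cdot,b)-g\|<\eps\qquad\text{for all }a,b .
\]
Being a link is an open condition on the phases and side fields, and $J$ is a continuous function of them. Define
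\[
\Lambda=\sum_\ell K^\ell\,\E[J;\ \text{the path of length $\ell$ is a link}].
\]

\begin{proposition}
\label{prop:link}
Let $\Gamma>0$, let $\eps_0$ be small enough depending on $d$ and $\Gamma$, and let $\eps>0$. For all small $\Delta>0$, every magnetized fixed point has $\Lambda\ge\Gamma/\Delta$. If $d\ge4$, then $\Lambda=\infty$.
\end{proposition}

\begin{proof}
Parameters are chosen in the order $R,\eps',\Omega,n,L,\eps''$, and $\Delta$ comes last.

\emph{Step 1: admissible paths.} The $i$-th \emph{letter} of a path consists of the edge $v_{i-1}v_i$ and the $K-1$ side branches at $v_i$. Letters are i.i.d. A letter is quiet if its edge is not a defect and its side messages are quiet. This has probability
\[
q\ge1-\Delta K^R-o(\Delta).
\]

Let $\Omega$ be an open set of phases whose closure avoids $\pi$ and the phases with $c_0=0$. Take its complement to have measure at most $K^{-2R}$. A \emph{word} consists of $2L+1$ consecutive letters satisfying three conditions.
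\begin{itemize}
\item The ball of radius $L$ around the central vertex contains exactly one defect. It belongs to the central letter, in a generation $j\in\{0,\dots,R\}$, and has its phase in $\Omega$. If $j=0$, the phase is not within $\eps_0$ of $\pi$.
\item The messages entering this ball from off the path are within $\eps''$ of $g$.
\item The other $2L$ letters are quiet.
\end{itemize}
By Lemma~\ref{lem:typ}, a word with a given defect position and an allowed phase in $d\omega$ has probability $(1-o(1))\Delta\,d\omega/2\pi$.

A path is \emph{admissible} if its letters form a concatenation of quiet letters and words. The decomposition is unique, since the words are centered at the non-quiet letters. Let $N_w$ be the number of words, and let $w$ be the product over words of $(1-K^{-2R})\tilde\Theta_j(\omega)$.

The \emph{core} of a word is the set of path edges within distance $n$ of its center. Take $n\ge CR$ so large that the part of the product (\ref{eq:Theta}) over the core is at least $(1-K^{-3R})\Theta$, uniformly on $\Omega$.

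\emph{Step 2: location of optimal configurations.} By Lemmas~\ref{lem:forget} and~\ref{lem:quiet}, for any prescribed accuracy, a bounded number of quiet letters brings an arbitrary message that close to $g$, provided $R$ is large. For large $R$ and $L$, every admissible path of length $\ell\ge\ell_0$ is therefore a link. Here $\ell_0$ does not depend on $\Delta$.

Let $a,b\in\mI$, and let $\theta$ be optimal for $W(a,b)$. By (T2), $\theta_i\in\mI$ beyond a bounded distance from the ends and the word centers. By (T1), the same holds near the ends. In these regions stationarity reads
\[
\sin(\theta_i-\theta_{i-1})+\sin(\theta_i-\theta_{i+1})=(K-1)g'(\theta_i)+O(\kappa).
\]
Since $g'(\theta)/\theta\le-1/3$ on $\mI$, we get $|\theta_i|\le\frac67\max|\theta_{i\pm1}|+C\kappa$. Thus
\begin{equation}
|\theta_i|\le C\kappa+C(6/7)^{d_i},
\label{eq:tube}
\end{equation}
where $d_i$ is the distance to the nearest end or word center.

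As $L\to\infty$ and then $\eps''\to0$, all messages entering a fixed ball around a word center tend to $g$. By uniqueness, optimal configurations in that ball tend to the single-defect ground state, uniformly on $\Omega$.

So each $\theta_i$ lies in an interval that does not depend on $a,b\in\mI$. This interval is $\mI$ outside the cores, and is arbitrarily short inside them. On each edge, the cosine of the twist keeps a fixed nonzero sign over the product of the two intervals.

\emph{Step 3: a lower bound on the coupling.} Fix $a\in\mI$. Let $F_i$ be the total field on $v_i$ from all edges except $v_iv_{i+1}$, with $\theta_0=a$. By (\ref{eq:semi}),
\[
F_i''\ge-(K-1)-K^{-i}.
\]

In a core there is the better bound $F_i''\ge-\bar s_i-o(1)$ on the interval of $\theta_i$, where $o(1)$ refers to the choice of $L$ and $\eps''$. To see this, take a finitely supported trial function $f$ nearly attaining $\bar s_i$. For $\theta_i$ in its interval, every optimal configuration of the half-tree is close to the single-defect ground state on the support of $f$. Displacing that configuration along $f$ gives a smooth minorant of $F_i$ that touches it at $\theta_i$ and has the stated curvature.

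Let $\theta,\tilde\theta$ be optimal for distinct right end values $b,\tilde b\in\mI$, and put $x_i=\tilde\theta_i-\theta_i$. The spin $\theta_i$ maximizes $F_i$ plus the cosine on $v_iv_{i+1}$, and likewise for $\tilde\theta_i$. Add the two optimality inequalities, and subtract the two stationarity equations. If $x_{i+1}\ne0$, this shows that $x_i$ is nonzero, with the sign of $x_{i+1}$ times the sign of the cosine. If $F_i''\ge-s$, it also gives
\begin{equation}
|x_i|\ge\frac{|\hat c|}{\hat c+s}\,|x_{i+1}|,
\label{eq:one}
\end{equation}
where $\hat c$ is the mean of the cosine between the two twists. Across a core, (\ref{eq:one}) gives a factor at least $K^{-2n}(1-K^{-2R})\tilde\Theta_j$.

Outside the cores we use a variant involving only the twist $\psi=\theta_i-\theta_{i+1}$ of the first configuration. Suppose that $0<x_i<z\le x_{i+1}$, with $z\le\delta$. Then
\[
-sx_i\le\sin(\psi+x_i-x_{i+1})-\sin\psi\le-(z-x_i)\cos(|\psi|+z).
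\]
The case of negative signs is symmetric. Consequently,
\begin{equation}
|x_{i+1}|\ge z\quad\Longrightarrow\quad|x_i|\ge z\,\frac{\cos(|\psi|+z)}{K+K^{-i}} .
\label{eq:two}
\end{equation}

Take $|b|\le\delta/2$ and $\tilde b\in\mI_+$, and iterate from $z=\delta/2$. The successive values of $z$ decrease geometrically, so
\begin{equation}
|x_1|\ge cK^{-\ell}\,w\,\exp\Big(-C\sum_{\text{edges outside cores}}\psi^2\Big).
\label{eq:x1}
\end{equation}

For almost every $a$ we have $\partial_aW(a,b)=\sin(\theta_1-a)$. We have shown that $\theta_1$ is monotone in $b\in\mI$, in a direction independent of $a$. Hence $J$ is at least $c$ times the integral of the right side of (\ref{eq:x1}) over $a\in[-\delta,\delta]$. For each $a$, we may choose any $b\in[-\delta/2,\delta/2]$ and any configuration optimal for $W(a,b)$.

\emph{Step 4: the twists are small.} Fix $a$, and view the path as a uniformly random descending path in an infinite branch whose parent spin is $a$. Choose optimal spins throughout the branch from the top down, independently of the choice of path. Let $b=\theta_\ell$.

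Let $\mathcal A$ be the event that the path is admissible and the remaining message entering $v_\ell$ is close to $g$. The second condition is independent of the letters and has probability at least $1/2$. On $\mathcal A$, the total field at $v_\ell$ is close to $dg$, so $|b|\le\delta/2$.

Put $\kappa'=C\kappa$ with $C$ large. Call step $i$ \emph{calm} if no edge at $v_i$ is a defect, and the spins at $v_i$ and its $d$ neighbors have modulus at most $\kappa'$. Put $t_i=\theta_i-\theta_{i-1}$. Let $\Xi$ be the sum of $t_{i+1}^2$ over the calm steps $1\le i<\ell$, and let $N_c$ be the number of other steps. On $\mathcal A$, Lemma~\ref{lem:quiet} and (\ref{eq:tube}) give
\begin{equation}
N_c\le CR(N_w+1),\qquad\sum_{\text{edges outside cores}}\psi^2\le\Xi+C .
\label{eq:calm}
\end{equation}

Condition on the environment and on the path up to $v_i$, and let $\E'$ average over the next step. At a calm step, the balance of torques says that $\E'\sin t_{i+1}=(\sin t_i)/K$. For $y_i=\theta_i^2+2\theta_i\sin t_i/(K-1)$, this gives
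\[
\E'y_{i+1}-y_i=\E'\Big[t_{i+1}^2+\frac{2\,t_{i+1}\sin t_{i+1}}{K-1}+2\theta_i(t_{i+1}-\sin t_{i+1})\Big]\ge\E't_{i+1}^2 .
\]

Let $z_i$ be $1-y_i/(20\kappa'^2)$ truncated to $[3/4,5/4]$. At a calm step neither $z_i$ nor $z_{i+1}$ is truncated, and
\[
\E'\big[z_{i+1}e^{t_{i+1}^2/(50\kappa'^2)}\big]\le z_i .
\]
At any other step $z_{i+1}\le2z_i$. The resulting supermartingale yields
\begin{equation}
\E\big[e^{\Xi/(50\kappa'^2)}\,2^{-N_c}\big]\le2 .
\label{eq:mart}
\end{equation}

Apply H\"older's inequality to (\ref{eq:calm}) and (\ref{eq:mart}), with exponents $1+\zeta$ and $1+1/\zeta$, where $\zeta=C\kappa^2$. We obtain
\[
\E\big[\mathbf 1_{\mathcal A}\,w\,e^{-C\Xi}\big]\ge(2e^{CR})^{-\zeta}\Big(\E\big[\mathbf 1_{\mathcal A}(we^{-CR\zeta N_w})^{1/(1+\zeta)}\big]\Big)^{1+\zeta}.
\]
Since $\tilde\Theta_j\le3/2$, the weight in the last expectation is at least
\[
w'=\prod_{\text{words}}(1-CR\kappa^2)\,\tilde\Theta_j .
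\]
Also $R\zeta\to0$ as $R\to\infty$. With $u_\ell=\E[w';\text{ admissible}]$, we have therefore proved
\begin{equation}
K^\ell\,\E[J;\text{ link}]\ge c\,u_\ell^{1+\zeta}\qquad(\ell\ge\ell_0),
\label{eq:Ju}
\end{equation}
where $c$ depends only on $d$.

\emph{Step 5: summation.} We have $u_\ell=q^\ell$ for $\ell\le2L$, and $u_\ell=qu_{\ell-1}+q'u_{\ell-2L-1}$ afterwards. Here $q'$ is the expected weight of one word. Since $RK^R\kappa^2\to0$, the sum rule (\ref{eq:sumrule}) gives
\[
q'\ge\Delta\big(K^R+\gamma-\eps_0-o_R(1)\big)-o(\Delta).
\]
The terms $\Delta K^R$ in $q$ and $q'$ cancel.

Put $\gamma'=\gamma-2\eps_0$. For large $R$ and small $\Delta$, the number $z=1+\gamma'\Delta$ satisfies $q/z+q'/z^{2L+1}\ge1$. By induction, $u_\ell\ge z^\ell/2$.

If $d\ge4$ and $\eps_0<\gamma/2$, the sum of (\ref{eq:Ju}) over $\ell$ diverges. If $d=3$, it is at least $c/(\eps_0\Delta)$ for small $\Delta$, because $\gamma'\ge-2\eps_0$. This is at least $\Gamma/\Delta$ when $\eps_0$ is small.
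\end{proof}

\section{Instability of the RS solution}
\label{sec:inst}

\subsection{Two-level defects}

Put $S=g+g^\pi$, and define
\[
U=\begin{cases}g,&d=3,\\ \frac{d-2}2\,S,&d\text{ even},\\ \frac{d-3}2\,S+\mE_\infty\big(\frac K2S\big),&d\ge5\text{ odd}.\end{cases}
\]
The even function $S+U$ has no global maximum at $0$ or $\pi$. For $d=3$, this follows from $g''(\pi)=+\infty$. For $d\ge4$, its maximizers are those of $S$, and $S''(0)=S''(\pi)>0$ by (\ref{eq:g}).

A \emph{switch} is a path $u_{-L_0},\dots,u_{L_0}$ with the following data. All phases vanish except a \emph{tuning phase} $\omega$ on $u_{-1}u_0$. The side field at $u_0$ is within $\eps$ of $U$. The side fields at all other vertices, including the two ends, are within $\eps$ of $(K-1)g$.

Let $p_0$ be the probability of these conditions, with $\omega$ left free. Lemma~\ref{lem:typ} shows that, for a magnetized fixed point with small $\Delta>0$,
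\begin{equation}
p_0>0\ \text{ for every }d,\qquad p_0\ge\tfrac12\ \text{ for }d=3 .
\label{eq:p0}
\end{equation}
For $d\ge4$ we use that a message close to $g$, sent along a defect with phase close to $\pi$, is close to $g^\pi$.

Let $x$ and $y$ be the left and right end spins of a switch. Suppose first that all side fields take their reference values and that both ends receive the message $g$. The central spin then maximizes $g^\omega+g+U$, and it determines the other spins.

At $\omega=\pi$, the central spin stays away from $0$ and $\pi$. So $y$ has the sign of its sine, and $x$ has the opposite sign. Fix $L_0$ and then $\delta$, depending only on $d$, so that $2\delta\le|x|,|y|\le\delta_1/2$ in all these ground states.

For $\omega$ slightly below $\pi$, we have $g^\omega(\theta)>g^\omega(-\theta)$ on $(0,\pi)$. Every ground state then has $y>0$. For $\omega$ slightly above $\pi$, every ground state has $y<0$.

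By compactness, for each small $\eps_0$ there are $\eps\in(0,\eps_0/2)$ and $m_0>0$ with the following properties. They hold for any switch whose ends receive messages within $2\eps$ of $g$.
\begin{itemize}
\item[(S1)] If $|\omega-\pi|\le\eps_0$, every configuration within $m_0$ of the optimum has $(x,y)$ in $\mI_-\times\mI_+$ or in $\mI_+\times\mI_-$.
\item[(S2)] Only the first alternative occurs at $\omega=\pi-\eps_0$, and only the second at $\omega=\pi+\eps_0$.
\end{itemize}

Now attach a link to the right end, with its far spin fixed at $b$. Let the left end receive any message within $2\eps$ of $g$. Let $E_\pm(b,\omega)$ be the optimum subject to $y\in\mI_\pm$, and put $B=E_+-E_-$.

Let $\sigma$ be the sign in the definition of $J$, and take $b_+\in\mI_\sigma$ and $b_-\in\mI_{-\sigma}$. Use the optimal $y$ of $E_+(b_-)$ as a competitor in $E_+(b_+)$, and that of $E_-(b_+)$ as a competitor in $E_-(b_-)$. This gives
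\[
B(b_+,\omega)-B(b_-,\omega)\ge J .
\]

The midpoint of $\inf_{\mI_\sigma}B$ and $\sup_{\mI_{-\sigma}}B$ is 2-Lipschitz in $\omega$. By (S2), it vanishes somewhere within $\eps_0$ of $\pi$. Also $J\le2\eps<\eps_0$. So there is an interval of tuning phases of length $J/8$, within $\eps_0$ of $\pi$, on which
\begin{equation}
B\ge J/4\ \text{ on }\mI_\sigma,\qquad B\le-J/4\ \text{ on }\mI_{-\sigma}.
\label{eq:tuned}
\end{equation}
In this case we call the switch \emph{tuned}. Given all the other data just used, tuning has probability at least $\Delta J/(16\pi)$. In a tuned switch, the window containing $b$ determines the window containing $x$, and it does so bijectively.

\subsection{Proof of Theorem~\ref{thm:main}(b,c)}

Choose $\Gamma$ with $K^{2L_0}\Gamma/(32\pi)>2$. Choose $\eps_0$ small enough for Proposition~\ref{prop:link} and for (S1) and (S2), and then choose $\eps$ as above. By Proposition~\ref{prop:link} and (\ref{eq:p0}), there is $\Delta_0$ such that every magnetized fixed point with $0<\Delta<\Delta_0$ satisfies
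\begin{equation}
K^{2L_0}\,p_0\,\frac{\Delta}{16\pi}\,\Lambda>2 .
\label{eq:growth}
\end{equation}

Fix such a $\Delta$, and suppose that (b) or (c) fails along a sequence $\beta\to\infty$. Let $P_\beta$ be the fixed points given by Proposition~\ref{prop:states}. Along a subsequence, their tree processes converge. By Laplace's method the limiting spins are ground states, so the limit is a magnetized zero-temperature fixed point.

Inequality (\ref{eq:growth}) for this limit remains true if $\Lambda$ is restricted to links with $\ell\le\ell_{\max}$ and $J>J_{\min}$, for suitable $\ell_{\max}<\infty$ and $J_{\min}>0$. The conditions on side fields are open and $J$ is continuous. So the restricted inequality also holds under $P_\beta$ for large $\beta$. Here links and couplings are still defined through $W_\infty$, evaluated on the side fields of $P_\beta$.

Consider paths made of $k$ successive blocks, each a switch followed by one of these links. At the leftmost spin, impose the field $Kg$. This is allowed because $\tau_r$ bounds total variation distances for all end fields.

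On a link, $W_\beta-W_\infty$ tends to zero uniformly modulo constants. Hence the finite-temperature message that each switch receives from its left is within $2\eps$ of $g$. It depends only on the earlier blocks. Require each switch to be tuned with respect to that message and the link following it.

Different sequences of link lengths with the same total give disjoint events, since the tuning phases are exactly the path phases within $\eps_0$ of $\pi$. Integrate over the tuning phases from right to left and sum over the lengths. By the restricted form of (\ref{eq:growth}),
\begin{equation}
\sum_{r\le k(\ell_{\max}+2L_0)}K^r\,\Prob\big(\text{the path of length $r$ consists of $k$ tuned blocks}\big)\ge2^k .
\label{eq:count}
\end{equation}

Each block has boundedly many spins and a Lipschitz energy. Condition on its right end spin being in $\mI_\pm$. By (S1), (\ref{eq:tuned}) and Laplace's method, its left end spin lies in the prescribed window except with probability $e^{-c'\beta}$. Here $c'>0$ does not depend on $\beta$ or $k$.

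Suppose that $ke^{-c'\beta}\le1/4$. By the Markov property, the two values $\pm\delta$ of the rightmost spin put the leftmost spin in opposite windows, each with probability at least $3/4$. Hence $\tau_r\ge1/2$ on the events in (\ref{eq:count}), and
\[
\max_r\chi_r\ge\frac{2^k}{4k(\ell_{\max}+2L_0)} .
\]
Take $k=\lceil C'\beta\rceil$ with $C'$ large. For large $\beta$ this contradicts Theorem~\ref{thm:chi}. Thus (b) and (c) hold for all sufficiently large $\beta$. \hfill$\square$

\section{Conclusions}

We have proved that the XY gauge glass on a random regular graph has a mixed phase for every degree $d\ge3$, every sufficiently small positive defect density, and all sufficiently low positive temperatures. So the glassy region does extend to the pure ferromagnet at zero temperature, as the phase diagram of Ref.~\cite{LR} suggests.

The proof also identifies the cause. For $d\ge4$, frustrated edges reverse the sign of some spin wave amplitudes, and the total absolute response grows exponentially with distance. For $d=3$, our bound on the response is marginal to first order in $\Delta$, but a single defect is already a two-level system. In both cases the argument rests on the sum rule (\ref{eq:sumrule}), which expresses continuous rotation invariance and is not available for a clock model with fixed $q$.

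Several questions remain open. The threshold $\beta_0$ comes from compactness and is not explicit. We do not treat large $\Delta$, and we do not determine the structure of the states, which is expected to be full RSB. Finally, the tuning step needs continuously distributed phases, so the corresponding prediction for bimodal couplings is not proved here.

\appendix

\section{Susceptibility propagation}

We prove Theorem~\ref{thm:chi}. By submultiplicativity, $\lambda=\lim\chi_r^{1/r}$ exists and $\chi_r\ge\lambda^r$. We first show that $\lambda\le1$, and then deduce the uniform bound.

\subsection{Two inequalities}

Put $\Psi(\theta)=e^{\beta\cos\theta}$ and $\|f\|_*=\|f'\|_{L^2}$. For probability measures on the circle, define
\[
Z(\eta,\eta')=\iint\Psi(\theta-\theta')\,\eta(d\theta)\,\eta'(d\theta')\in[e^{-\beta},e^\beta].
\]
If $(\eta,\tilde\eta)$ and $(\eta',\tilde\eta')$ are i.i.d.\ random pairs, then
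\begin{equation}
\E\big[Z(\eta,\eta')Z(\tilde\eta,\tilde\eta')-Z(\eta,\tilde\eta')Z(\tilde\eta,\eta')\big]^2\ge e^{-C\beta}\big(\E\|\Psi*(\eta-\tilde\eta)\|_*^2\big)^2 .
\label{eq:wedge}
\end{equation}

Indeed, $Z$ is the Euclidean inner product in the coordinates $\sqrt{I_0}$, $\sqrt{2I_k}\,\eta(\cos k\theta)$ and $\sqrt{2I_k}\,\eta(\sin k\theta)$. The determinant in (\ref{eq:wedge}) is the inner product of $V=\eta\wedge\tilde\eta$ with an independent copy. Its second moment is
\[
\sum_{\alpha,\alpha'}(\E V_\alpha V_{\alpha'})^2\ge\sum_\alpha(\E V_\alpha^2)^2 .
\]
Keep only the components of $V$ involving the constant coordinate. The last sum is then at least $2\sum_{k\ge1}I_k^2x_k^2$, where $x_k=\E|(\eta-\tilde\eta)(e^{ik\theta})|^2$. On the other hand, $\E\|\Psi*(\eta-\tilde\eta)\|_*^2$ is a constant times $\sum k^2I_k^2x_k$. Now apply Cauchy--Schwarz and $\sum k^4I_k^2\le e^{C\beta}$.

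Next, take a path of length $r$ with side fields at all its vertices. Let $\eta^a$ be the law of its last spin when the first equals $a$. If the path is extended by one edge at each end, its coefficient satisfies
\begin{equation}
\tau_{r+2}^2\le e^{C\beta}\iint\|\Psi*(\eta^a-\eta^{a'})\|_*^2\,da\,da' .
\label{eq:smooth}
\end{equation}
To see this, note that the kernel of the extended path is, up to normalization and rotation, a mixture of the functions $\Psi*\eta^a$. The mixing density is at most $e^{C\beta}$, and these functions are at least $e^{-\beta}$. Their differences have mean zero, so $\|\cdot\|_*$ controls the supremum norm.

\subsection{The growth rate is at most one}

In this subsection constants may depend on $\beta$. Suppose that $\lambda>1$. For large $r$, use (\ref{eq:entropy}) with $p=\lambda^{-r}$ and $n=K^r$.

Fix an edge $uv$. Put $\mathsf v_s=\mathsf h(B_s(v))$ and $\mathsf e_s=\mathsf h(B_s(u)\cap B_s(v))$, with $\mathsf e_0=0$. Then $\mathsf e_{s+1}=\mathsf h(B_s(u)\cup B_s(v))$. The quantity
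\[
\mathsf i_s=2\mathsf v_s-\mathsf e_s-\mathsf e_{s+1}
\]
is the mutual information between the observations at depth $s$ on the two sides of $uv$, given all shallower observations.

Submodularity gives $\mathsf v_{s+1}\le\mathsf v_s+d(\mathsf e_{s+1}-\mathsf v_s)$. So $\mathsf f_s=\mathsf v_s-\frac d2\mathsf e_s$ satisfies $\mathsf f_{s+1}\le\mathsf f_s-\frac d2\mathsf i_s$. By (\ref{eq:entropy}), $\mathsf f_s\ge0$. Hence
\begin{equation}
\sum_s\mathsf i_s\le\mathsf v_0\le p\log n .
\label{eq:info}
\end{equation}

Remove the edge $uv$. In the half-tree of $u$, let $\eta_s$ be the law of $\theta_u$ given the environment, the marks, and the observations at depths less than $s$. It is a martingale in $s$. Define $\eta'_s$ similarly at $v$, and put $Z_{ij}=Z(\eta_{s+i},\eta'_{s+j})$.

Restore the edge, and restrict to $\omega_{uv}=0$, which has probability at least $1/2$. The law of the observations has density bounded below with respect to the law with the edge removed. Given the shallower observations, those at depth $s$ have relative joint density $Z_{11}/Z_{00}$. Their relative marginal densities are $Z_{10}/Z_{00}$ and $Z_{01}/Z_{00}$. Mutual information dominates the squared Hellinger distance, so (\ref{eq:wedge}) gives
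\[
\mathsf i_s\ge c\,\E(Z_{11}Z_{00}-Z_{10}Z_{01})^2\ge c\big(\E\|\Psi*(\eta_{s+1}-\eta_s)\|_*^2\big)^2 .
\]
Both expectations, and all those in the rest of this subsection, are taken with the edge removed. Martingale orthogonality and (\ref{eq:info}) now give
\begin{equation}
X:=\E\|\Psi*(\eta_{r+1}-\eta_0)\|_*^2\le C\sum_{s\le r}\sqrt{\mathsf i_s}\le Cr\lambda^{-r/2}.
\label{eq:upper}
\end{equation}

We bound $X$ from below with a linear estimator. Let $f=\Psi(\cdot-\theta_u)-\Psi*\eta_0$, viewed in the Hilbert space with norm $\|\cdot\|_*$. For $y$ at depth $r$, let $\phi_y$ be the conditional mean of $f$ given the environment and the arc of $\theta_y$. Let $\Upsilon$ be the sum of $\phi_y$ over the marked $y$.

The density of $\theta_y$ is bounded below, and the conditional mean of $f$ is a Lipschitz function of $\theta_y$. So (\ref{eq:smooth}) gives $\E\|\phi_y\|_*^2\ge c\,\E\tau_{r+2}^2-Cn^{-2}$. For large $r$, therefore,
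\[
\E(\Upsilon,f)_*=p\sum_y\E\|\phi_y\|_*^2\ge c .
\]

Write $\tau(\cdot,\cdot)$ for the coefficient of the path between two vertices, equal to $1$ for a trivial path. Then $\|\phi_y\|_*\le C\tau(u,y)$. Suppose that the paths to $y$ and $y'$ separate at $z$. Conditioning on $\theta_z$ bounds the thermal average of $(\phi_y,\phi_{y'})_*$ in absolute value by
\[
C\,\tau(u,z)^2\,\tau(z,y)^2\,\tau(z,y')^2 .
\]
These three coefficients are independent, because they involve disjoint phases and side branches. With $\chi_0=1$, it follows that
\[
\E\|\Upsilon\|_*^2\le Cp\chi_r+Cp^2\sum_{j<r}\chi_j\chi_{r-j}^2\le e^{o(r)} .
\]
The estimator $\Upsilon$ depends only on the environment, the marks and the observations. Cauchy--Schwarz therefore gives
\[
X\ge\frac{(\E(\Upsilon,f)_*)^2}{\E\|\Upsilon\|_*^2}\ge e^{-o(r)} .
\]
This contradicts (\ref{eq:upper}). Hence $\lambda\le1$.

\subsection{The uniform bound}

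Constants again depend only on $d$. Consider a path of length $2r+1$ whose middle edge has phase zero. Its two halves are i.i.d. On each half, take the pair $(\eta^a,\eta^{a'})$ at the inner end, with $a,a'$ independent and uniform.

The ratio of the two products in (\ref{eq:wedge}) is a value of $e^{\beta\square W_\beta}$ for the whole path. Their difference is thus at most $e^{C\beta}\tau_{2r+1}$ in absolute value. Combining (\ref{eq:wedge}) and (\ref{eq:smooth}) gives
\[
\chi_{2r+1}\ge e^{-C\beta}\chi_{r+2}^2\qquad(r\ge1).
\]
So $b_s=e^{-C\beta}\chi_{s+3}$ satisfies $b_{2s}\ge b_s^2$. If $b_s>1$ for some $s\ge1$, iteration gives $\lambda>1$, which we have excluded. Therefore $\chi_r\le e^{C\beta}$ for $r\ge4$. For $r\le3$, use $\chi_r\le K^3$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{MP} M. M\'ezard and G. Parisi, Eur. Phys. J. B \textbf{20}, 217 (2001).
\bibitem{CKR} T. Castellani, F. Krzakala, and F. Ricci-Tersenghi, Eur. Phys. J. B \textbf{47}, 99 (2005).
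\bibitem{LR} C. Lupo and F. Ricci-Tersenghi, \emph{Approximating the XY model on a random graph with a $q$-state clock model}, arXiv:1610.02014.
\bibitem{LPR} C. Lupo, G. Parisi, and F. Ricci-Tersenghi, \emph{The random field XY model on sparse random graphs shows replica symmetry breaking and marginally stable ferromagnetism}, arXiv:1902.07132.
\bibitem{Ton} F. L. Toninelli, Europhys. Lett. \textbf{60}, 764 (2002).
\bibitem{Chen} W.-K. Chen, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{50}, 63 (2014).
\bibitem{CEJKK} A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, and T. Kapetanopoulos, Commun. Math. Phys. \textbf{359}, 603 (2018).
\bibitem{Shriver} C. Shriver, \emph{Typical sofic entropy and local limits for free group shift systems}, arXiv:2308.08041.
\bibitem{CP} A. Coja-Oghlan and W. Perkins, \emph{Spin systems on Bethe lattices}, arXiv:1808.03440.
\bibitem{OAI} OpenAI, \emph{The M\'ezard--Parisi formula for diluted spin glasses}, preprint, github.com/openai/math (2026).
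\bibitem{Villain} J. Villain, Z. Phys. B \textbf{33}, 31 (1979).
\bibitem{Scar} A. Scaramucci, H. Shinaoka, M. V. Mostovoy, R. Lin, C. Mudry, and M. M\"uller, Phys. Rev. Research \textbf{2}, 013273 (2020).
\bibitem{ES} A. L. Efros and B. I. Shklovskii, J. Phys. C \textbf{8}, L49 (1975).
\bibitem{AW} M. Aizenman and S. Warzel, J. Eur. Math. Soc. \textbf{15}, 1167 (2013).
\bibitem{Pan} D. Panchenko, Ann. Probab. \textbf{41}, 1315 (2013).
\bibitem{Kal} O. Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles} (Springer, 2005).
\bibitem{Bowen} L. Bowen, Groups Geom. Dyn. \textbf{4}, 419 (2010).
\bibitem{BS} \'A. Backhausz and B. Szegedy, \emph{On large girth regular graphs and random processes on trees}, arXiv:1406.4420, Sec.~4.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, Ann. Appl. Probab. \textbf{10}, 410 (2000).
\bibitem{Friedman} J. Friedman, Mem. Amer. Math. Soc. \textbf{195}, no.~910 (2008).
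\bibitem{Birkhoff} G. Birkhoff, Trans. Amer. Math. Soc. \textbf{85}, 219 (1957).
\end{thebibliography}

\end{document}
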